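\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}

\title{An Elementary Proof of the Dimension-Free Bound\\ for Annealed Langevin Dynamics via Label Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealed Langevin dynamics (ALD) chases a moving target, so its output is biased. For Gaussian mixtures, Baldassari, Garnier, S{\o}lna and de Hoop bounded this bias in Kullback--Leibler divergence by an explicit spectral sum, which can stay bounded as the dimension grows. Their proof rests on an auxiliary diffusion, its Fokker--Planck equation, Girsanov's theorem and a Fisher-information estimate. In this paper, we give a proof of about a page that uses none of these, and no other stochastic calculus or partial differential equation. We compare two Markov chains that redraw the mixture label at each step and then make a Gaussian move inside the chosen component. One follows the annealing path exactly, the other converges to ALD, and a telescoping sum bounds the divergence between them. The proof gives the original constant and covers countable mixtures with arbitrary means and arbitrarily small variances. A short modification handles errors in the score and in the initialization.
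\end{abstract}

\section{Introduction}

Langevin dynamics samples a distribution by following its score in the presence of noise. If the distribution has well-separated modes, the process seldom travels between them. Annealed Langevin dynamics (ALD) responds by using the score of a smoothed target and lowering the smoothing over a time horizon $T$ \citep{song}. The process lags behind this moving target, and the lag leaves a bias at the final time.

For Gaussian mixtures, the main theorem of \citet[Theorem~3.1]{bgsh} bounds this bias in Kullback--Leibler (KL) divergence by $\mathcal K_d/T$. Under a spectral condition, $\mathcal K_d$ is bounded in the dimension $d$, so one horizon serves all dimensions. The proof compares two nonlinear diffusions on path space. The constant $\mathcal K_d$, however, is just a weighted sum of scalar terms, one for each component and coordinate.

A one-dimensional computation shows where such terms come from. Let $x\sim\N(0,v)$ and $\xi\sim\N(0,1)$ be independent, and consider the step
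\[
x\;\longmapsto\;\sqrt{v'-2h\gamma}\;\frac{x}{\sqrt v}+\sqrt{2h\gamma}\;\xi ,
\]
whose output has law $\N(0,v')$. For $v'=v$, this is to first order a Langevin step of length $h$ with preconditioner $\gamma$. For $v'=v-h\lambda/T$, it lowers the variance exactly as a linear annealing schedule prescribes. Given $x$, the two outputs are Gaussian with equal variance, and their average KL divergence is
\[
\frac{(\sqrt a-\sqrt{a'})^2}{4h\gamma}\;\le\;\frac{\lambda}{16T\gamma}\log\frac a{a'},
\qquad a=v-2h\gamma,\quad a'=a-\frac{h\lambda}T .
\]
The factor $1/16$ and the logarithm in $\mathcal K_d$ are already present, and the logarithms telescope over successive steps. This suggests the question we address: \emph{Can this scalar computation prove the theorem for every mixture?}

We show that it can, provided the component in which the step is taken is redrawn from its conditional law before each step. Redrawing costs nothing in KL divergence, because both chains do it by the same rule. It also averages the linear drifts of the components into the nonlinear drift of ALD. Section~\ref{sec:setting} fixes notation, Section~\ref{sec:ald} gives the construction and the theorem, and Section~\ref{sec:stab} treats perturbations. The theorem is proved in Appendix~\ref{app:main}.

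\subsection*{Related Work}

The theorem is due to \citet{bgsh}, who adapt the argument of \citet{guo}. The latter authors bound the bias by the Wasserstein action of the annealing path, and obtain the logarithmic estimate for mixtures with a common isotropic covariance. We keep their idea of comparing the sampler with a process that follows the path exactly. In their argument this process is a diffusion. Identifying its marginals requires well-posedness of a Fokker--Planck equation, which they state as an assumption, and the comparison uses Girsanov's theorem. The same route is followed by \citet{cordero}, \citet{bgsh2} and \citet{nagler}. \citet{cattiaux} study the rigorous construction of such diffusions.

A second approach differentiates the relative entropy along Fokker--Planck equations \citep{brs}. It has been applied to annealing, with the arguments of the divergence exchanged, by \citet{hz} and \citet{nitanda}. Justifying the differentiation is the subject of \citet{habring}. On finite state spaces, \citet{he} obtain an action bound by a dual argument, based on a backward equation and the Donsker--Varadhan formula. On $\R^d$, these approaches need regularity and integrability estimates for a parabolic equation. No such equation appears here.

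Our tools are all familiar. Redrawing a latent label is data augmentation \citep{tanner}. The Gaussian-preserving step is of preconditioned Crank--Nicolson type \citep{cotter}, and \citet{lu} use mixture versions of it as proposals. Replacing Girsanov's theorem by a discrete chain rule is central to \citet{ac}; see also \citet{reeves} and \citet{pedrotti}. Our convergence step is the usual consistency argument for Markov chain approximations \citep{kd}, and we reach the final time by lower semicontinuity, as do \citet{chen}. What we contribute is the pair of chains in Section~\ref{sec:ald} and the resulting proof, which we have not seen elsewhere.

\section{Problem Setting}\label{sec:setting}

In \citet{bgsh}, the targets are the $d$-dimensional marginals of one Gaussian mixture on a Hilbert space. The theorem concerns each marginal separately, so we fix $d\ge1$ and omit it from most of the notation. The target is
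\[
\rho_\star=\sum_{i\in I}w_i\,\N(m_i,\Sigma_i),
\qquad m_i\in\R^d,\qquad \Sigma_i=\Diag(\sigma_{ij})_{j=1}^d,
\]
with $I$ finite or countable, positive weights $w_i$ summing to one, and $\sigma_{ij}>0$. The smoothing covariance and the preconditioner are
\[
C=\Diag(\lambda_j)_{j=1}^d,\qquad \Gamma=\Diag(\gamma_j)_{j=1}^d,\qquad \lambda_j,\gamma_j>0 .
\]
We assume nothing else. In particular, $\rho_\star$ need not have a finite mean, and $\inf_i\sigma_{ij}$ may be zero. Laws and their densities share the same symbol.

\section{Annealed Langevin Dynamics and Label Resampling}\label{sec:ald}

The sampler is specified by a path of laws and a diffusion that pursues it.

\smallskip
\noindent\textbf{Step 1 (the path).} For $T>0$ and $t\in[0,T]$, put $\kappa_t=1-t/T$ and $V_{i,t}=\Sigma_i+\kappa_tC$. With $\varphi_{i,t}=\N(m_i,V_{i,t})$, the path is
\[
\rho_t=\rho_\star*\N(0,\kappa_tC)=\sum_{i\in I}w_i\,\varphi_{i,t}.
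\]
Being a Gaussian convolution, $\rho_t(x)$ is positive and smooth in $(t,x)\in[0,T)\times\R^d$.

\smallskip
\noindent\textbf{Step 2 (the diffusion).} Let $W$ be a standard Brownian motion, independent of $X_0\sim\rho_0$. ALD is the continuous process on $[0,T]$ satisfying
\begin{equation}\label{eq:ald}
X_t=X_0+\int_0^tb_s(X_s)\,ds+(2\Gamma)^{1/2}W_t,
\qquad b_t:=\Gamma\nabla\log\rho_t .
\end{equation}
Its annealing-induced bias is $\mathcal B^d_{\mathrm{ann}}(T):=\KL(\rho_\star\,\|\,\Law(X_T))$. The original statement takes the existence of $X$ for granted. For completeness, we verify it in Appendix~\ref{app:exist}.

\subsection*{Annealing-Induced Bias}

One family of Markov kernels supplies both a process that follows the path and an approximation of ALD. Fix $\tau\in(0,T)$ and a step $h=\tau/n$, with the integer $n$ large enough that $2h\Gamma\preceq\kappa_\tau C$. For $s,t\in[0,\tau]$, the kernel $M_{t\to s}$ moves a point $x$ as follows.
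\begin{enumerate}
\item Draw a label $i$ with probability $p_{i,t}(x):=w_i\varphi_{i,t}(x)/\rho_t(x)$.
\item Set $z=V_{i,t}^{-1/2}(x-m_i)$, draw an independent $\xi\sim\N(0,\Id)$, and go to
\begin{equation}\label{eq:move}
m_i+(V_{i,s}-2h\Gamma)^{1/2}z+(2h\Gamma)^{1/2}\xi .
\end{equation}
\end{enumerate}
If $x\sim\rho_t$, the pair $(i,x)$ has density $w_i\varphi_{i,t}(x)$. So the label has law $w$ and, given the label, $z$ is standard Gaussian. Adding the covariances in \eqref{eq:move} gives
\begin{equation}\label{eq:exact}
\rho_tM_{t\to s}=\rho_s .
\end{equation}
Thus the moves $M_{t\to t+h}$ follow the annealing path exactly. The moves $M_{t\to t}$ preserve the current target, as a Langevin step should, and converge to \eqref{eq:ald} as $h\to0$. Comparing the two yields the theorem; see Appendix~\ref{app:main}.

\begin{theorem}[\citealp{bgsh}]\label{thm:main}
For every $d\ge1$ and $T>0$,
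\[
\mathcal B^d_{\mathrm{ann}}(T)\le\frac{\mathcal K_d}T,
\qquad\text{where}\qquad
\mathcal K_d:=\frac1{16}\sum_{i\in I}w_i\sum_{j=1}^d\frac{\lambda_j}{\gamma_j}\log\Big(1+\frac{\lambda_j}{\sigma_{ij}}\Big).
\]
In particular, if $\mathcal K_d<\infty$ and $\epsilon>0$, the horizon $T=\mathcal K_d/\epsilon$ gives bias at most $\epsilon$.
\end{theorem}

When $\sup_d\mathcal K_d<\infty$, the horizon $\epsilon^{-1}\sup_d\mathcal K_d$ therefore works in every dimension. We add three comments on the proof.
\begin{itemize}
\item The means are absent from the bound because the two moves are compared at the same point and the same label, where $m_i$ cancels.
\item The bound $\mathcal K_d/T$ holds for the chains at every admissible $h$, with no remainder. Convergence to ALD is therefore needed only in probability, without a rate. This is why local bounds on the score suffice, and why countable mixtures need no separate treatment.
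\item Table~\ref{tab} lists what replaces each part of the path-space proof. Its last row is the one step we add.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.22\linewidth}p{0.36\linewidth}p{0.35\linewidth}@{}}
\toprule
Task & Path-space proof & Present proof\\
\midrule
Follow the path & Auxiliary SDE, heat equation, Fokker--Planck uniqueness & Bayes' rule, addition of covariances\\[3pt]
Compare the processes & Girsanov's theorem, data processing & Chain rule, two Gaussians with equal covariance\\[3pt]
Evaluate the cost & Fisher information of the mixture, integrated in time & $\E z_j^2=1$, a telescoping sum\\[3pt]
Pass to the limit & Not needed & Euler estimate, semicontinuity\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab}
\end{table}

\section{Stability under Score and Initialization Errors}\label{sec:stab}

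\citet{bgsh} invoke Girsanov's theorem a second time to handle perturbations, and the same chains cover this use. Let $\widetilde s_t(x)$ be a $C^1$ vector field on $[0,T)\times\R^d$. Suppose that $\widetilde X$ is continuous on $[0,T]$ and solves \eqref{eq:ald} with drift $\Gamma\widetilde s_t$, from $\widetilde X_0\sim\widetilde\rho_0$ independent of $W$. Write $\eta_t=\nabla\log\rho_t-\widetilde s_t$ and
\[
\mathcal E_{\mathrm{init}}:=\KL(\rho_0\,\|\,\widetilde\rho_0),
\qquad
\mathcal E_{\mathrm{score}}:=\frac12\int_0^T\!\!\int|\Gamma^{1/2}\eta_t|^2\,d\rho_t\,dt .
\]

\begin{proposition}\label{prop:stab}
In this setting,
\[
\KL\big(\rho_\star\,\|\,\Law(\widetilde X_T)\big)\le\mathcal E_{\mathrm{init}}+\mathcal E_{\mathrm{score}}+\frac{2\mathcal K_d}T .
\]
\end{proposition}

The proof is in Appendix~\ref{app:stab}. This is Proposition~4.1 of \citet{bgsh} with its variational bias term replaced by the upper bound $2\mathcal K_d/T$, which is the form they go on to use. Their estimates of the other two terms for misspecified mixtures are separate computations, and we do not revisit them.

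\section{Discussion and Future Work}

The dimension-free bound for ALD reduces to a scalar Gaussian computation, summed over coordinates and averaged over components. The nonlinear score enters only in identifying the limit of a Markov chain.

The argument uses the mixture structure, and we do not recover the general action bound of \citet{guo}. The chains are also a device for the proof rather than an algorithm: they need the mixture parameters, and their convergence is not shown to be uniform in $d$. For dimension-uniform discretization, see \citet{bgsh2}. Whether a comparison with the exact moves $M_{t\to t+h}$ can shorten that analysis is a question we leave open.

\begin{thebibliography}{99}\small

\bibitem[Altschuler and Chewi(2023)]{ac}
J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

\bibitem[Baldassari et~al.(2026a)]{bgsh}
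L.~Baldassari, J.~Garnier, K.~S{\o}lna, and M.~V. de~Hoop. Dimension-free multimodal sampling via preconditioned annealed Langevin dynamics. \emph{ICML}, 2026. arXiv:2602.01449.

\bibitem[Baldassari et~al.(2026b)]{bgsh2}
L.~Baldassari, J.~Garnier, K.~S{\o}lna, and M.~V. de~Hoop. Dimension-uniform discretization analysis of preconditioned annealed Langevin dynamics for multimodal Gaussian mixtures. arXiv:2605.16473, 2026.

\bibitem[Bogachev et~al.(2016)]{brs}
V.~I. Bogachev, M.~R\"ockner, and S.~V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations. \emph{J. Funct. Anal.}, 271, 2016.

\bibitem[Cattiaux et~al.(2025)]{cattiaux}
P.~Cattiaux, P.~Cordero-Encinar, and A.~Guillin. Diffusion annealed Langevin dynamics: a theoretical study. Preprint, 2025.

\bibitem[Chen et~al.(2023)]{chen}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023. arXiv:2209.11215.

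\bibitem[Cordero-Encinar et~al.(2025)]{cordero}
P.~Cordero-Encinar, O.~D. Akyildiz, and A.~B. Duncan. Non-asymptotic analysis of diffusion annealed Langevin Monte Carlo for generative modelling. arXiv:2502.09306, 2025.

\bibitem[Cotter et~al.(2013)]{cotter}
S.~L. Cotter, G.~O. Roberts, A.~M. Stuart, and D.~White. MCMC methods for functions: modifying old algorithms to make them faster. \emph{Statist. Sci.}, 28, 2013.

\bibitem[Dupuis and Ellis(1997)]{de}
P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem[Guo et~al.(2025)]{guo}
W.~Guo, M.~Tao, and Y.~Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. \emph{ICLR}, 2025. arXiv:2407.16936.

\bibitem[Habring(2025)]{habring}
A.~Habring. On the time derivative of the KL divergence for a generalized Langevin annealing scheme. arXiv:2511.11956, 2025.

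\bibitem[Habring and Zach(2026)]{hz}
A.~Habring and M.~Zach. Forward-KL convergence of time-inhomogeneous Langevin diffusions. arXiv:2601.22349, 2026.

\bibitem[He et~al.(2026)]{he}
Y.~He, T.~Jiang, Z.~Lei, S.~Wang, and C.~Zhang. Understanding simulated annealing: from weak Poincar\'e inequalities to a discrete optimal transport framework. arXiv:2605.05877, 2026.

\bibitem[Jiang and Zhang(2009)]{jz}
W.~Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 37, 2009.

\bibitem[Kushner and Dupuis(2001)]{kd}
H.~J. Kushner and P.~Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Springer, 2nd edition, 2001.

\bibitem[Lu et~al.(2025)]{lu}
H.~Lu, J.~Jia, and D.~Meng. Sequential Monte Carlo with Gaussian mixture approximation for infinite-dimensional statistical inverse problems. arXiv:2503.16028, 2025.

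\bibitem[Nagler et~al.(2026)]{nagler}
L.~Nagler, A.~Falk, and A.~Habring. Annealed underdamped Langevin dynamics. arXiv:2609.32446, 2026.

\bibitem[Nitanda et~al.(2026)]{nitanda}
A.~Nitanda, D.~Bu, Y.~Lyu, and T.~Veeravalli. Slowly annealed Langevin dynamics: theory and applications to training-free guided generation. arXiv:2605.07950, 2026.

\bibitem[Pedrotti(2026)]{pedrotti}
F.~Pedrotti. Entropy-Wasserstein regularization, defective local concentration and a cutoff criterion beyond non-negative curvature. arXiv:2601.13259, 2026.

\bibitem[Reeves and Pfister(2025)]{reeves}
G.~Reeves and H.~D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

\bibitem[Song and Ermon(2019)]{song}
Y.~Song and S.~Ermon. Generative modeling by estimating gradients of the data distribution. \emph{NeurIPS}, 2019.

\bibitem[Tanner and Wong(1987)]{tanner}
M.~A. Tanner and W.~H. Wong. The calculation of posterior distributions by data augmentation. \emph{J. Amer. Statist. Assoc.}, 82, 1987.

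\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:ald}}

We use three textbook properties of the KL divergence. The first is the chain rule followed by marginalization, the second is a direct computation, and the third is lower semicontinuity; see \citet[Lemma~1.4.3 and Appendix~C]{de}.

\begin{lemma}\label{lem:kl}
For probability measures and Markov kernels on Polish spaces:
\begin{enumerate}
\item[(a)] $\KL(\mu P\,\|\,\nu Q)\le\KL(\mu\,\|\,\nu)+\int\KL\big(P(x,\cdot)\,\|\,Q(x,\cdot)\big)\,\mu(dx)$.
\item[(b)] $\KL\big(\N(m,A)\,\|\,\N(m',A)\big)=\frac12|A^{-1/2}(m-m')|^2$ for a positive-definite matrix $A$.
\item[(c)] If $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, then $\KL(\mu\,\|\,\nu)\le\liminf_n\KL(\mu_n\,\|\,\nu_n)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take $\tau$ and $h$ as in Section~\ref{sec:ald}. Let $\widehat X$ be the chain on the grid $\{0,h,\dots,\tau\}$ that starts at $X_0$ and passes from time $t$ to time $t+h$ by the kernel $M_{t\to t}$. Write $q_t=\Law(\widehat X_t)$.

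\paragraph{Step 1 (the chain satisfies the bound).}
We have $q_{t+h}=q_tM_{t\to t}$ and, by \eqref{eq:exact}, $\rho_{t+h}=\rho_tM_{t\to t+h}$. Both kernels draw the label by the same rule. Given $(x,i)$, their outputs are Gaussian with covariance $2h\Gamma$, and the means differ in coordinate $j$ by
\[
\Big(\sqrt{a_{ij}(t)}-\sqrt{a_{ij}(t+h)}\Big)z_j,
\qquad a_{ij}(t):=\sigma_{ij}+\kappa_t\lambda_j-2h\gamma_j .
\]
When $x\sim\rho_t$, the label has law $w$ and $\E[z_j^2\mid i]=1$. Applying Lemma~\ref{lem:kl}(a) to the label draw and then to the Gaussian draw, and using (b), we get
\begin{equation}\label{eq:onestep}
\KL(\rho_{t+h}\,\|\,q_{t+h})\le\KL(\rho_t\,\|\,q_t)
+\sum_{i\in I}w_i\sum_{j=1}^d\frac{\big(\sqrt{a_{ij}(t)}-\sqrt{a_{ij}(t+h)}\big)^2}{4h\gamma_j}.
\end{equation}
For $a>a'>0$, Cauchy--Schwarz gives
\[
(\sqrt a-\sqrt{a'})^2=\Big(\int_{a'}^a\frac{du}{2\sqrt u}\Big)^2\le\frac{a-a'}4\log\frac a{a'} .
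\]
In \eqref{eq:onestep}, $a-a'=h\lambda_j/T$ at every step, so the logarithms telescope. Since $q_0=\rho_0$, $a_{ij}(0)\le\sigma_{ij}+\lambda_j$ and $a_{ij}(\tau)\ge\sigma_{ij}$,
\begin{equation}\label{eq:chain}
\KL(\rho_\tau\,\|\,q_\tau)\le\frac1{16T}\sum_{i\in I}w_i\sum_{j=1}^d\frac{\lambda_j}{\gamma_j}\log\frac{a_{ij}(0)}{a_{ij}(\tau)}\le\frac{\mathcal K_d}T .
\end{equation}

\paragraph{Step 2 (the chain converges to ALD).}
Keep $\tau$ fixed and let $h\to0$. Let $S_i=-V_{i,t}^{-1}(x-m_i)$ be the score of $\varphi_{i,t}$ at $x$. Because $V_{i,t}\succeq\kappa_\tau C$, we have
\[
\varphi_{i,t}(x)\,(1+|S_i|^2)\le c\,(1+|z|^2)\,e^{-|z|^2/2}\le 2c,
\]
with $c$ independent of $i$, $x$ and $t\le\tau$. Hence $\rho_t$ can be differentiated term by term, and
\[
\sum_ip_{i,t}(x)S_i=\nabla\log\rho_t(x),\qquad \sum_ip_{i,t}(x)|S_i|^2\le\frac{2c}{\rho_t(x)} .
\]
Apart from the noise, $M_{t\to t}$ displaces $x$ by
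\[
D_i=\big((\Id-2h\Gamma V_{i,t}^{-1})^{1/2}-\Id\big)(x-m_i)=h\Gamma S_i+O(h^2|S_i|).
\]
Here we used $\sqrt{1-u}-1=-\frac u2(1+O(u))$ in each coordinate, with $0\le u\le2h\gamma_j/(\kappa_\tau\lambda_j)$ for all $i$. Therefore, uniformly for $t\le\tau$ and $x$ in a bounded set,
\begin{equation}\label{eq:consistent}
\sum_ip_{i,t}(x)D_i=h\,b_t(x)+O(h^2),\qquad \sum_ip_{i,t}(x)|D_i|^2=O(h^2).
\end{equation}

Now run the chain with $\xi=(W_{t+h}-W_t)/\sqrt h$, drawing the labels by means of i.i.d.\ uniform variables independent of $(X,W)$. Condition on $(X,W)$, so that only the labels are random. The estimates below may depend on this path, but are uniform in $t$. The noise cancels in $e_t:=\widehat X_t-X_t$, and $s\mapsto b_s(X_s)$ is uniformly continuous on $[0,\tau]$, so
\[
e_{t+h}=e_t+D_i-h\,b_t(X_t)+o(h),
\]
where $D_i$ is evaluated at $x=\widehat X_t$. Let $L$ be a common Lipschitz constant of the maps $b_t$, $t\le\tau$, on the ball $\{|x|\le1+\max_{s\le\tau}|X_s|\}$. If $|e_t|\le1$, expanding the square and using \eqref{eq:consistent} gives
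\[
\E\big[|e_{t+h}|^2\mid e_t\big]
=|e_t|^2+2h\big\langle e_t,\,b_t(\widehat X_t)-b_t(X_t)\big\rangle+o(h)
\le(1+2Lh)|e_t|^2+o(h).
\]
If $|e_t|>1$, then $\min(1,|e_{t+h}|^2)\le\min(1,|e_t|^2)$ trivially. Thus $\delta_t:=\E\min(1,|e_t|^2)$ satisfies $\delta_0=0$ and $\delta_{t+h}\le(1+2Lh)\delta_t+o(h)$, whence
\[
\delta_\tau\le \exp(2L\tau)\,\frac\tau h\,o(h)\longrightarrow0 .
\]
Bounded convergence removes the conditioning, so $\widehat X_\tau\to X_\tau$ in probability.

\paragraph{Step 3 (conclusion).}
Letting $h\to0$ in \eqref{eq:chain}, Lemma~\ref{lem:kl}(c) gives $\KL(\rho_\tau\,\|\,\Law(X_\tau))\le\mathcal K_d/T$. As $\tau\uparrow T$, we have $\rho_\tau\to\rho_\star$ weakly and $X_\tau\to X_T$ almost surely. A second use of Lemma~\ref{lem:kl}(c) gives $\mathcal B^d_{\mathrm{ann}}(T)\le\mathcal K_d/T$. \qed

\subsection{Existence of the ALD Process}\label{app:exist}

The proof above applies to any continuous solution of \eqref{eq:ald}. Here we check that there is exactly one, using a score bound of a kind known in empirical Bayes estimation \citep{jz}.

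Fix $t<T$ and $x$, and let $g_t=\N(0,\kappa_tC)$. Draw $y$ from the probability measure $g_t(x-y)\rho_\star(dy)/\rho_t(x)$ and set $\zeta=(\kappa_tC)^{-1/2}(x-y)$. Then
\[
\nabla\log\rho_t(x)=-(\kappa_tC)^{-1/2}\,\E\zeta,
\qquad
\E\exp(|\zeta|^2/2)=g_t(0)/\rho_t(x).
\]
By Jensen's inequality and the bound $\rho_t\ge w_i\varphi_{i,t}$ for one fixed $i$,
\[
|\E\zeta|^2\le2\log\frac{g_t(0)}{\rho_t(x)}\le c_1\big(1+|x|^2+\log(1/\kappa_t)\big).
\]
Hence $|b_t(x)|\le c_2\,\kappa_t^{-3/4}(1+|x|)$, with constants independent of $t$ and $x$.

For each path of $W$, equation \eqref{eq:ald} is an ordinary differential equation for $X-(2\Gamma)^{1/2}W$ on $[0,T)$, with a continuous right-hand side that is locally Lipschitz in space. Since $\kappa_t^{-3/4}$ is integrable, Gr\"onwall's lemma shows that its unique maximal solution is bounded, and hence defined on all of $[0,T)$. The drift is then integrable along the solution, so $X$ extends continuously to $T$.

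\section{Proofs of Section~\ref{sec:stab}}\label{app:stab}

\subsection{Proof of Proposition~\ref{prop:stab}}

Fix $\tau\in(0,T)$. For $R>0$, define the bounded continuous field $\eta_t^R=\eta_t/\max(1,|\Gamma^{1/2}\eta_t|/R)$. The function $F_R(t)=\frac12\int|\Gamma^{1/2}\eta^R_t|^2d\rho_t$ is continuous on $[0,\tau]$ and has integral at most $\mathcal E_{\mathrm{score}}$. Its Riemann sums converge for each $R$, so we can let $R=R(h)\to\infty$ slowly enough that
\[
\limsup_{h\to0}\;h\sum_{k=0}^{n-1}F_R(kh)\le\mathcal E_{\mathrm{score}} .
\]
Start the chain at $\widetilde X_0$, and add $-h\Gamma\eta_t^R(x)$ to the output of $M_{t\to t}$.

In Step~1, the difference of the Gaussian means acquires this extra term. By $|u+v|^2\le2|u|^2+2|v|^2$, the cost of a step is at most twice the cost in \eqref{eq:onestep} plus $hF_R(t)$. Therefore
\[
\KL(\rho_\tau\,\|\,q_\tau)\le\mathcal E_{\mathrm{init}}+h\sum_{k=0}^{n-1}F_R(kh)+\frac{2\mathcal K_d}T .
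\]
For $t\le\tau$ and $x$ in a bounded set, $\eta^R_t(x)=\eta_t(x)$ once $h$ is small. So \eqref{eq:consistent} holds for the new displacement with $\Gamma\widetilde s_t$ in place of $b_t$, and Steps~2 and~3 apply with $\widetilde X$ in place of $X$. \qed

\end{document}
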